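# Sharp Partitioning Rates for the Full ROC Set in Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based ranking algorithms summarize an observation by the cell of a finite partition. Their accuracy is usually judged by the ROC manifold, which records only the diagonal of the confusion matrix. We determine how well $N$ cells can preserve all confusion matrices, and the Bayes risks of all decision problems with losses in $[0,1]$. Fix the number $K$ of classes, and suppose that the class distributions are equivalent and have comonotone likelihood ratios, so that an optimal ranking exists. The worst-case error of the best partition is then of exact order $N^{-\kappa}$, where $\kappa=2^{K-1}/(2^{K-1}-1)$. For $K\ge3$, cutting the optimal ranking into intervals is polynomially worse: the worst-case order is $N^{-1}$. When the ratios are bounded and form $m$ comonotone groups, the sharp exponent is the reciprocal of $\sum_{j=1}^{K-1}2^{-\lceil j/m\rceil}$. For $K\ge3$ equiprobable classes and a continuous real marker with nondecreasing likelihood ratios, the minimax error of a partition learnt from $n\ge N$ observations is of order $N^{-\kappa}+\min\{N^{-1},n^{-1/3}\}$. The proofs rest on sharp extensions of the theorems of Dudley and Bronshtein to convex Lipschitz functions restricted to a set with covering numbers $O(r^{-m})$, $m$ an integer.

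**Keywords:** Multipartite ranking, ROC analysis, monotone likelihood ratio, Le Cam deficiency, metric entropy

**AMS Subject Classification:** 62B15; 62C20; 52A27

## 1. Introduction

In multipartite ranking, observations carry an ordinal label in $\{1,\dots,K\}$ and are to be sorted accordingly. The theory of this problem relies on a monotone likelihood ratio condition, under which one ranking is optimal for every pair of classes (Clémençon et al. 2013). The TreeRank Tournament algorithm of Clémençon and Robbiano (2015), like its bipartite ancestor (Clémençon and Vayatis 2009), aims at cutting this ranking into finitely many intervals. Their Proposition 4.5 states that, for $K=3$ and under regularity assumptions, $N$ intervals recover the optimal ROC surface within $O(N^{-2})$.

Once built, the cells serve as risk grades for users whose costs were unknown at design time. With two classes, the ROC curve accounts for all such uses. With three or more, the ROC manifold does not, because it ignores which wrong label is assigned. One would therefore like to know how many cells are needed to retain everything the observation says about the label, and whether intervals of the optimal ranking are the right cells.

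This article answers both questions in the worst-case sense, up to constants depending on $K$. Under the monotone likelihood ratio condition, the optimal rates for $K=2,3,4,5,\dots$ classes are
$$N^{-2},\qquad N^{-4/3},\qquad N^{-8/7},\qquad N^{-16/15},\qquad\dots$$
with no logarithmic factor. Each additional class thus changes the exponent, although a real-valued sufficient statistic always exists. From three classes on, intervals of the optimal ranking only guarantee $N^{-1}$. Rate-optimal cells must in general pool observations that are not adjacent in that ranking. We also find the exponent when $m$ rankings are needed instead of one (for bounded likelihood ratios), and the minimax learning rate when the ranking is given by an observed marker.

The main tool is geometric. It gives the number of affine pieces, and the metric entropy, needed to approximate convex Lipschitz functions on a low-dimensional set with no smoothness. To our knowledge, the exponents obtained are new whenever that dimension is smaller than the ambient one.

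Section 2 sets out the framework and reviews related work. Section 3 describes a merging procedure that can be appended to any ranking tree. Section 4 develops the approximation theory, and section 5 states the rate bounds. Proofs are gathered in the appendices.

## 2. Background and Preliminaries

### 2.1. *Multipartite Ranking*

Let $K\ge2$ and $d=K-1$. The pair $(X,Y)$ takes values in $\mathcal X\times\{1,\dots,K\}$, and $F_k$ is the law of $X$ given $Y=k$. Throughout, the $F_k$ are equivalent, and we fix versions $\Phi_k=dF_{k+1}/dF_k$, $1\le k\le d$, with values in $(0,\infty)$. Our criteria depend only on the $F_k$, and we take the labels equiprobable. Set $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$ and $\eta(x)=\mathbb E[Y\mid X=x]$.

A family of real functions is *comonotone* if no two of them order a pair of points in strictly opposite ways. The first condition below is that of Clémençon and Robbiano (2015). The second allows the subproblems "$k$ versus $k+1$" to require $m$ different rankings.

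**Condition 2.1:** The ratios $\Phi_1,\dots,\Phi_d$ are comonotone.

**Condition 2.2:** The ratios $\Phi_1,\dots,\Phi_d$ are bounded by $M$ and can be divided into $m$ comonotone groups.

A *threshold partition* is one whose cells are inverse images of intervals under $\eta$. The population version of the TreeRank Tournament produces such partitions. For integers $1\le m\le d$, we put
$$\gamma=\gamma(d,m)=\sum_{j=1}^d2^{-\lceil j/m\rceil},\qquad \kappa=\frac1{\gamma(d,1)}=\frac{2^{K-1}}{2^{K-1}-1}.\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K$, and on $M$ or on the constant $L$ of Assumption 4.1 where these occur.

### 2.2. *ROC Analysis*

A possibly randomized classifier $g$ has confusion matrix $(\mathbb P\{g(X)=l\mid Y=k\})_{k,l}$. These matrices form the *full ROC set* $\mathcal R$, see Edwards et al. (2004). For a finite measurable partition $\mathcal P$, let $\mathcal R(\mathcal P)$ be the subset attained by classifiers that see only the cell of $X$. The loss in sup norm is
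$$D(\mathcal P)=\sup_{Q\in\mathcal R}\ \inf_{Q'\in\mathcal R(\mathcal P)}\ \max_{k,l}|Q_{kl}-Q'_{kl}|.$$

More generally, a *decision problem* consists of a prior $\pi$ on the labels, a finite set of actions and a loss $\ell(k,a)\in[0,1]$. Let $R^*$ be its Bayes risk when $X$ is observed. When only the cell is observed, the Bayes risk is
$$R(\mathcal P)=\sum_{\mathcal C\in\mathcal P}\min_a\sum_k\pi_k\,\ell(k,a)F_k(\mathcal C).\tag{2}$$
Define $\Delta(\mathcal P)=\sup\{R(\mathcal P)-R^*\}$, the supremum being over all decision problems. This is the Le Cam deficiency of the partition (Le Cam 1964; Torgersen 1991).

For any signed measure $\nu=\sum_kw_kF_k$ with $w\neq0$ and positive part $\nu^+$, we have
$$\frac1{\|w\|_1}\Big(\nu^+(\mathcal X)-\sum_{\mathcal C\in\mathcal P}\nu(\mathcal C)_+\Big)\le D(\mathcal P)\le\Delta(\mathcal P).\tag{3}$$
Indeed, the sets $\mathcal R(\mathcal P)\subset\mathcal R$ are convex, so $D(\mathcal P)$ is the largest difference between their support functions over matrices $W$ with $\sum_{k,l}|W_{kl}|=1$. Taking $w/\|w\|_1$ as the only nonzero column gives the first inequality. For the second, write $W_{kl}=\max_{l'}W_{kl'}-\pi_k\ell(k,l)$ with $\pi_k=\sum_l|W_{kl}|$ and $\ell(k,l)\in[0,1]$.

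All our upper bounds concern $\Delta$. All our lower bounds concern the left-hand side of (3), so they already hold for decisions with two actions.

### 2.3. *Related Approximation Results*

Thresholding is classically justified for monotone decision problems (Karlin and Rubin 1956) and for quantization with two hypotheses (Tsitsiklis 1993). Kartowsky and Tal (2017) show that, with no assumption on the classes, $N$ cells lose $O(N^{-2/(K-1)})$ in mutual information, which is the optimal order. Hayashi and Tan (2018) study the size of approximately sufficient statistics for large parametric samples. Whitmeyer (2026) studies the geometry of extremal finite summaries.

On $[0,1]^d$, a convex Lipschitz function is within $\delta$ of a maximum of $O(\delta^{-d/2})$ affine functions (Dudley 1974; Bronshtein and Ivanov 1975), and the metric entropy of such functions has the same order (Bronshtein 1976). On a Lipschitz image of $[0,1]^m$, one may discard convexity and obtain the entropy exponent $m$. On a $C^2$ image one obtains $m/2$, see for instance Hundrieser et al. (2024). Condition 2.1 yields a Lipschitz curve only, so these results give the exponent $\min\{1,d/2\}$. We show that the correct one is $1-2^{-d}$.

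## 3. The Grow-and-Merge Algorithm

The procedure uses $n\ge2$ independent copies of $(X,Y)$. It differs from pruning in that any leaves may be merged, whether or not they are neighbours. When the cells of $\mathcal P$ are unions of cells of a partition $\mathcal B$, write $\Delta(\mathcal P\mid\mathcal B)=\sup\{R(\mathcal P)-R(\mathcal B)\}$, the supremum being again over all decision problems.

> **Grow-and-Merge**
>
> 1. (Input.) A sample of size $n$ and a number of cells $N$.
> 2. (Growing.) From the first $\lfloor n/2\rfloor$ observations, build a piecewise constant scoring function. Let $\mathcal B$ be the partition it defines.
> 3. (Counting.) For $\mathcal C\in\mathcal B$, let $\widehat F_k(\mathcal C)$ be $K$ times the frequency of $\{X\in\mathcal C,\,Y=k\}$ in the remaining data. Define $\widehat\Delta(\cdot\mid\mathcal B)$ by substituting $\widehat F_k$ for $F_k$ in (2).
> 4. (Output.) Among all groupings of $\mathcal B$ into at most $N$ cells, return a minimizer $\widehat{\mathcal P}$ of $\widehat\Delta(\cdot\mid\mathcal B)$.

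The last step is a finite optimization problem. We study its statistical accuracy and make no claim about its running time.

## 4. Adaptive Piecewise Planar Approximation on Thin Sets

### 4.1. *Further Notations and Preliminaries*

Let $|\cdot|$ be the Euclidean norm and $\mathcal F$ the set of convex 1-Lipschitz functions on $\mathbb R^d$. For a bounded random vector $Z$ and an event $\mathcal C$, the *Jensen gap* is
$$G_Z(\mathcal C,f)=\mathbb E[f(Z)\mathbb I_{\mathcal C}]-\mathbb P(\mathcal C)f(\mathbb E[Z\mid\mathcal C])=\min_{\ell\le f,\ \ell\text{ affine}}\mathbb E[(f-\ell)(Z)\mathbb I_{\mathcal C}].$$
It is nonnegative, linear in $f$ and nondecreasing in $\mathcal C$. We write $G_Z(\mathcal P,f)$ for its sum over the cells of a partition. Clearly,
$$|G_Z(\mathcal P,f)-G_{Z'}(\mathcal P,f)|\le2\,\mathbb E|Z-Z'|\qquad(f\in\mathcal F).\tag{4}$$

**Assumption 4.1:** The set $\Gamma\subset[0,1]^d$ is nonempty and compact. For an integer $1\le m\le d$ and every $r\in(0,1]$, it can be covered by at most $Lr^{-m}$ closed balls of radius $r$.

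The link with ranking goes through the vector $Z(x)=(\mathbb P\{Y>k\mid X=x\})_{1\le k\le d}$.

**Lemma 4.2:** *We always have $\Delta(\mathcal P)\le2K\sup_{f\in\mathcal F}G_{Z(X)}(\mathcal P,f)$. Under Condition 2.1,*
$$|Z(x)-Z(x')|\le|\eta(x)-\eta(x')|,\tag{5}$$
*and the closure of $Z(\mathcal X)$ satisfies Assumption 4.1 with $m=1$ and $L=K$. Under Condition 2.2, it satisfies Assumption 4.1 with the same $m$ and with $L$ depending only on $K$ and $M$.*

### 4.2. *A Recursive Refinement Scheme*

For a bounded function $g$ on $\Gamma$, define the *bracket of width* $\delta$
$$\mathcal F(g,\delta)=\{f\in\mathcal F:\ g-\delta\le f\le g\text{ on }\Gamma\}.$$
The first part of the next result says that all members of a bracket are almost affine, with common slopes, on a small number of common pieces. Their values at one point per piece then determine a bracket of half the width. The second part deals with the fact that $G_Z$ evaluates $f$ at barycentres, which lie outside $\Gamma$ in general.

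**Proposition 4.3:** *Under Assumption 4.1, let $0<\delta\le1/2$ and let $\mathcal F(g,\delta)$ be nonempty.*

(i) *There are a partition of $\Gamma$ into at most $C\delta^{-\gamma}$ sets $S_i$, and vectors $a_i$, such that*
$$|(p-a_i)\cdot(z-y)|\le\delta/8$$
*for all $y,z\in S_i$, all $f\in\mathcal F(g,\delta)$ and all subgradients $p\in\partial f(y)$.*

(ii) *There is $\tilde f\in\mathcal F$ such that, for every $\Gamma$-valued $Z$, every event $\mathcal C$ and every $f\in\mathcal F(g,\delta)$,*
$$G_Z(\mathcal C,f)\le C\{G_Z(\mathcal C,\tilde f)+\delta\,\mathbb P(\mathcal C)\}.$$

**Theorem 4.4:** *Under Assumption 4.1, the following hold for all $0<\delta\le1/2$ and $N\ge1$, with $\gamma$ as in (1).*

(i) *For each $f\in\mathcal F$, one can choose at most $C\delta^{-\gamma}$ affine minorants of $f$ whose maximum is within $\delta$ of $f$ on $\Gamma$.*

(ii) *The set $\{f\in\mathcal F:f(0)=0\}$ is covered by at most $\exp(C\delta^{-\gamma})$ brackets of width $\delta$.*

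(iii) *For every $\Gamma$-valued $Z$, there is a partition $\mathcal P$ into at most $N$ events determined by $Z$ such that $\sup_{f\in\mathcal F}G_Z(\mathcal P,f)\le CN^{-1/\gamma}$.*

**Remark 4.5** (origin of the exponent): Let $h_1=1$ and $h_{j+1}=\sqrt{\delta h_j}$. In the grid $\prod_{j\le d}(h_{j+1}\mathbb Z\cap[0,h_j])$, the range of each coordinate is the mesh of the previous one. The grid therefore has covering numbers $O(1/r)$, and it has at least $1/h_{d+1}=\delta^{-(1-2^{-d})}$ points.

The tangent plane of $\sum_jz_j^2/h_j$ at a grid point has slope at most $2\sqrt d$ and lies at least $\delta$ below that function at every other grid point. Maxima of different sets of these planes are thus $\delta$-separated on the grid. Moreover, no affine minorant is $\delta/5$-accurate at two grid points, as one sees at their midpoint. Hence the exponent in (i) and (ii) is sharp for $m=1$. Products of $m$ such grids, of dimensions as equal as possible, give the general case.

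## 5. Main Results

### 5.1. *Approximation Rate Bounds*

**Theorem 5.1:** *Let $K\ge2$ and $N\ge1$.*

(i) *Under Condition 2.1, some partition with at most $N$ cells satisfies*
$$D(\mathcal P)\le\Delta(\mathcal P)\le CN^{-\kappa},\qquad\kappa=\frac{2^{K-1}}{2^{K-1}-1}.$$

(ii) *There are class distributions on $[0,1]$ satisfying Condition 2.1 for which every partition with at most $N$ cells has $D(\mathcal P)\ge cN^{-\kappa}$.*

(iii) *If $K\ge3$ and only threshold partitions are allowed, both statements hold with $N^{-1}$ in place of $N^{-\kappa}$.*

The distributions in the lower bounds depend on $N$. They have $C^\infty$ densities with values in $[1/2,2]$, and the derivatives of their likelihood ratios lie between two positive constants that do not depend on $N$. For $K=3$, the difficult decision is to separate the intermediate class from a mixture of the two extreme ones. The ROC surface does not record the corresponding error rates, so (iii) is compatible with the rate $N^{-2}$ recalled in the introduction.

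**Theorem 5.2:** *Let $1\le m\le K-1$, $M\ge2$ and $N\ge1$. Under Condition 2.2, some partition with at most $N$ cells has $\Delta(\mathcal P)\le CN^{-1/\gamma(K-1,m)}$. For some class distributions satisfying that condition, every partition with at most $N$ cells has $D(\mathcal P)\ge cN^{-1/\gamma(K-1,m)}$.*

For $m=K-1$, the grouping requirement is void and the exponent is $2/(K-1)$, as in Kartowsky and Tal (2017). For $m<K-1$, we have $\gamma<\min\{m,(K-1)/2\}$.

### 5.2. *Learning Rate Bounds*

Let $e(\mathcal B)$ be the infimum of $\mathbb E|\eta(X)-s(X)|$ over functions $s$ that are constant on the cells of $\mathcal B$.

**Theorem 5.3:** *Under Condition 2.1, conditionally on a growing step that returns $B$ cells, the Grow-and-Merge algorithm satisfies*
$$\mathbb E\,\Delta(\widehat{\mathcal P})\le C\big\{N^{-\kappa}+e(\mathcal B)+\sqrt{B/n}\big\}.\tag{6}$$
*Suppose also that all the sets $\{\eta\ge t\}$, $t\in\mathbb R$, belong to a known class $\mathcal L$ of VC dimension $V\ge1$, subject to the usual measurability conventions. Then a least squares growing step gives*
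$$\mathbb E\,\Delta(\widehat{\mathcal P})\le C\big\{N^{-\kappa}+(V\log n/n)^{1/3}\big\}.\tag{7}$$

No noise or smoothness assumption is involved. When the optimal ranking is given by an observed marker, the rate can be identified exactly. Let $\mathcal M$ be the set of $K$-tuples of equivalent atomless distributions on $[0,1]$ with nondecreasing $\Phi_1,\dots,\Phi_d$.

**Theorem 5.4:** *Let $K\ge3$, $n\ge2$ and $1\le N\le n$. With the infimum taken over all, possibly randomized, rules mapping the sample to a partition with at most $N$ cells,*
$$\inf_{\widehat{\mathcal P}}\sup_{\mathcal M}\mathbb E\,D(\widehat{\mathcal P})\ \asymp\ \inf_{\widehat{\mathcal P}}\sup_{\mathcal M}\mathbb E\,\Delta(\widehat{\mathcal P})\ \asymp\ N^{-\kappa}+\min\{N^{-1},n^{-1/3}\},$$
*where the implied constants depend only on $K$.*

Improving on the rate of threshold partitions thus requires $n\gg N^3$, and the full gain is reached when $n$ is of order $N^{3\kappa}$. Since half-lines form a VC class, the theorem also shows that, for $K\ge3$, fixed $V$ and $N\le n^{1/3}$, the bound (7) cannot be improved in general except for the logarithm.

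## 6. Conclusion

The monotone likelihood ratio condition reduces multipartite ranking to a one-dimensional problem. We have shown that the cost of discretizing this problem nevertheless depends on the number of classes, through the exponent $2^{K-1}/(2^{K-1}-1)$. With three or more classes, the leaves of a ranking tree must in general be regrouped out of order to attain this rate. These are worst-case statements for fixed $K$. The dependence of the constants on $K$, the rates under higher smoothness and the computational cost of merging are not settled here.

## Appendix A. Proofs of the upper bounds

### Proof of Lemma 4.2

Given a decision problem, put $z_0=1$, $z_K=0$ and
$$f(z)=\max_a\Big\{-K\sum_k\pi_k\ell(k,a)(z_{k-1}-z_k)\Big\}.$$
This function is convex and $2K$-Lipschitz, and $R(\mathcal P)-R^*=G_{Z(X)}(\mathcal P,f)$. This proves the first assertion.

Under Condition 2.1, any two points can be named so that $\Phi_k(x)\le\Phi_k(x')$ for all $k$. Then $\eta_k(x')/\eta_k(x)$ is nondecreasing in $k$, so $Z(x)\le Z(x')$ coordinatewise. As $\eta=1+\sum_kZ_k$, this gives (5). The covering bound follows because $\eta$ takes values in $[1,K]$.

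Under Condition 2.2, the vector of ratios of each group ranges over a coordinatewise totally ordered subset of a cube of side $M$. Slicing by the sum of the coordinates covers this subset with $C/r$ balls of radius $r$. The range of $(\Phi_1,\dots,\Phi_d)$ thus has covering numbers at most $Cr^{-m}$. Finally, $\eta_k=\prod_{j<k}\Phi_j\big/\sum_l\prod_{j<l}\Phi_j$ is a Lipschitz function of the ratios on $[0,M]^d$, since the denominator is at least 1. ∎

### Proof of Proposition 4.3

We pack $\Gamma$ with local ellipsoids, in the spirit of the cap coverings of Bárány and Larman (1988). Obtaining the ellipsoids from covariances of exponential tilts is a device found in Klartag (2006) and Bubeck and Eldan (2015). The map in Step 2 is that of Minty (1962). The exponent comes from using it at several scales at once.

We need one published fact (Lovász and Vempala 2007; Kim and Samworth 2016, Theorem 2). There are $c,C>0$, depending only on $d$, such that every upper semicontinuous log-concave density $h$ on $\mathbb R^d$ with mean zero and identity covariance satisfies
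$$c\,\mathbb I\{|\xi|\le c\}\le h(\xi)\le Ce^{-c|\xi|}.\tag{A1}$$

**Step 1: local norms.** Let $g^*(p)=\sup_{z\in\Gamma}\{p\cdot z-g(z)\}$, a finite convex function. For $y\in\mathbb R^d$, let $\nu_y$ be the log-concave probability measure with density proportional to
$$\exp\{(p\cdot y-g^*(p))/\delta\}\,\mathbb I\{|p|\le1\}.$$
Denote its mean by $a(y)$ and its covariance by $\Sigma(y)$. Then $|a(y)|\le1$ and $0\prec\Sigma(y)\preceq I$, and the Jacobian matrix of $a$ is $\Sigma/\delta$. Set $\|v\|_y=|\Sigma(y)^{1/2}v|/\delta$.

In the coordinates $\xi=\Sigma(y)^{-1/2}(p-a(y))$, the measure $\nu_y$ satisfies (A1), and $\nu_z$ is its exponential tilt by a vector of length $\|z-y\|_y$. If that length is at most a small constant $c_0$, the tilted density satisfies (A1) with other constants. Therefore
$$\|z-y\|_y\le c_0\ \Longrightarrow\ c\Sigma(y)\preceq\Sigma(z)\preceq C\Sigma(y),\quad|\Sigma(y)^{-1/2}(a(z)-a(y))|\le C.\tag{A2}$$

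For $y\in\Gamma$, put $\rho_y(p)=g(y)+g^*(p)-p\cdot y\ge0$. On the unit ball, the density of $\nu_y$ is proportional to $e^{-\rho_y/\delta}$. Let $f\in\mathcal F(g,\delta)$ and $p\in\partial f(y)$. Then $|p|\le1$ and $g^*(p)\le p\cdot y-f(y)$, so $\rho_y(p)\le\delta$. The density at $p$ is thus at least $e^{-1}$ times its maximum. By (A1),
$$|\Sigma(y)^{-1/2}(p-a(y))|\le C.\tag{A3}$$
Comparing the density near $a(y)$ with the density at $p$, we also get constants $c_1,C_1$ such that
$$\rho_y(p')\le C_1\delta\quad\text{whenever}\quad|\Sigma(y)^{-1/2}(p'-a(y))|\le c_1.\tag{A4}$$

**Step 2: packing.** Let $0<\theta\le\min\{c_0,1\}$. Choose a maximal family of points $y_i\in\Gamma$ whose ellipsoids $E_i=\{z:\|z-y_i\|_{y_i}\le\theta\}$ are disjoint. It is finite, because each $E_i$ contains the ball of radius $\theta\delta$ about $y_i$. The ellipsoid of any $y\in\Gamma$ meets some $E_i$. Assign $y$ to one such index; this defines the sets $S_i$. Put $a_i=a(y_i)$.

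Applying (A2) twice, at a common point of the two ellipsoids, and then (A3), we obtain for $y\in S_i$ and $p\in\partial f(y)$
$$\|y-y_i\|_{y_i}\le C\theta,\qquad|\Sigma(y_i)^{-1/2}(p-a_i)|\le C,$$
with $C$ independent of $\theta$. Hence $|(p-a_i)\cdot(z-y)|\le C\theta\delta$ for $y,z\in S_i$. We fix $\theta$, depending only on $d$, so that this is at most $\delta/8$. It remains to count the ellipsoids.

For $r\in(0,1]$, the map $y\mapsto y+ra(y)$ is injective, since its Jacobian matrix $I+r\Sigma/\delta$ is symmetric positive definite everywhere. It sends the $r$-neighbourhood of $\Gamma$ into the $2r$-neighbourhood, whose volume is at most $Cr^{d-m}$.

Let $\lambda_{i1}^2,\dots,\lambda_{id}^2$ be the eigenvalues of $\Sigma(y_i)$, with $0<\lambda_{ik}\le1$. The part of $E_i$ within distance $r$ of $y_i$ contains an ellipsoid with semi-axes $\min\{r,\theta\delta/\lambda_{ik}\}$. On it, the Jacobian determinant is at least $c\prod_k(1+r\lambda_{ik}^2/\delta)$, by (A2). The change of variables formula gives
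$$\sum_i\ r^m\prod_{k=1}^d\Big[\min\Big\{1,\frac{\delta}{r\lambda_{ik}}\Big\}\Big(1+\frac{r\lambda_{ik}^2}{\delta}\Big)\Big]\le C.$$
Write $r=\delta^{1-u}$ with $u\in[0,1]$, and $\lambda_{ik}=\delta^{e_{ik}}$ with $e_{ik}\ge0$. The $k$th factor is at least 1 if $e_{ik}\ge u$, and equals $\delta^{u-e_{ik}}+\delta^{e_{ik}}$ otherwise. With $T_u(e)=\min\{e,(u-e)_+\}$, we conclude that
$$\sum_i\delta^{\,m(1-u)+\sum_kT_u(e_{ik})}\le C\qquad(0\le u\le1).\tag{A5}$$

**Step 3: averaging over scales.** Let $q=\lfloor d/m\rfloor$ and $u_j=2^{-j}$ for $0\le j\le q$. Use the weights $\omega_0=2^{-q}$ and $\omega_j=2^{j-1-q}$ for $1\le j\le q$. They sum to 1, and $\sum_j\omega_ju_j=2^{-q}+q2^{-q-1}$.

The function $\sum_j\omega_jT_{u_j}$ is piecewise affine and vanishes at 0 and on $[1,\infty)$. Its other breakpoints are among the points $2^{-l}$, $1\le l\le q+1$, where its value is
$$2^{-l}\sum_{j<l}\omega_j=2^{-q-1}.$$
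It is therefore at most $2^{-q-1}$ everywhere. For each $i$, the weighted mean of the exponents in (A5) is then at most
$$m(1-2^{-q})+(d-mq)2^{-q-1}=\gamma.$$
So each $i$ contributes at least $\delta^\gamma$ to (A5) for at least one $u_j$. Adding these $q+1$ inequalities shows that there are at most $C\delta^{-\gamma}$ indices. This proves (i).

**Step 4: proof of (ii).** For $y\in\Gamma$, let $\ell_y(z)=a(y)\cdot z-g^*(a(y))$, and put $\tilde f=\sup_{y\in\Gamma}\ell_y$. For $z\in\Gamma$, we have $g(z)-\ell_y(z)=\rho_z(a(y))\ge0$. Together with (A4), this shows that $\tilde f\in\mathcal F$ and $g-C_1\delta\le\tilde f\le g$ on $\Gamma$.

Fix $y,z\in\Gamma$, $f\in\mathcal F(g,\delta)$ and $p\in\partial f(y)$. The function
$$\Lambda(p')=\rho_z(p')-\rho_y(p')+C_1\delta=g(z)-g(y)-p'\cdot(z-y)+C_1\delta$$
is affine, and it is nonnegative on the ellipsoid in (A4). In the coordinates $\xi$, its gradient thus has norm at most $\Lambda(a(y))/c_1$. By (A3), $\Lambda(p)\le C\Lambda(a(y))$. Consequently
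$$f(z)-f(y)-p\cdot(z-y)\le\Lambda(p)+\delta\le C\{\rho_z(a(y))+\delta\}\le C\{\tilde f(z)-\ell_y(z)+\delta\}.$$
Put $z=Z$ and integrate over $\mathcal C$. The left side gives at least $G_Z(\mathcal C,f)$. On the right, the infimum over $y$ of $\mathbb E[(\tilde f-\ell_y)(Z)\mathbb I_{\mathcal C}]$ equals $G_Z(\mathcal C,\tilde f)$. ∎

### Proof of Theorem 4.4

Proposition 4.3(i) and the subgradient inequalities at $y$ and at $z$ give
$$|f(z)-f(y)-a_i\cdot(z-y)|\le\delta/8\qquad(y,z\in S_i,\ f\in\mathcal F(g,\delta)).\tag{A6}$$

**(i)** Take $g=f$. By (A6) and Proposition 4.3(i), a tangent plane at one point of $S_i$ is within $\delta/4$ of $f$ on $S_i$.

**(ii)** By the Arzelà–Ascoli theorem, $C$ brackets of width $1/2$ suffice. Given a nonempty bracket of width $\delta$, choose one point in each nonempty $S_i$ and record which quarter of $[g-\delta,g]$ contains the value of $f$ there. By (A6), the functions with a given record lie in one bracket of width $\delta/2$. Halving the width thus adds at most $C\delta^{-\gamma}\log4$ to the logarithm of the number of brackets. Summing a geometric series concludes.

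**(iii)** We drop the index $Z$. We use the minimax identity $\min_{u\in U}\sup_{v\in V}u\cdot v=\sup_{v\in V}\min_{u\in U}u\cdot v$, valid for a compact convex set $U$ and a bounded convex set $V$ in Euclidean space. It applies to vectors of Jensen gaps, because $\mathcal F$ is convex and $G$ is linear in $f$. Its second use below follows the idea of Nikishin's (1970) factorization theorem.

*Claim.* If $Z$ takes finitely many values in $\Gamma$ and $\delta\le1/2$, there are at most $C\delta^{-\gamma}$ disjoint sets of values, of total mass at least $1/2$, whose total gap is at most $C\delta$ for every $f\in\mathcal F$.

To prove it, take an integer $H\le C\delta^{-\gamma}$ that bounds the number of minorants in (i) and the logarithm of the number of brackets in (ii). Each value of mass greater than $1/H$ becomes a cell, with zero gap. There are at most $H$ of them. Let $S$ be the set of remaining values.

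For a given $f$, assertion (i) divides $S$ into at most $H$ sets, on each of which $f$ is within $\delta$ of an affine minorant. Cut each set into parts of mass at most $2/H$, all but one having mass at least $1/H$. Adding empty parts if needed, we obtain a partition of $S$ into $2H$ parts of mass at most $2/H$, with total gap at most $\delta$.

There are finitely many partitions of $S$ into $2H$ parts of mass at most $2/H$. By the minimax identity, some random choice among them has expected gap at most $\delta$ for all $f$ simultaneously. A uniformly chosen part $\mathcal C$ of this random partition contains each point of $S$ with probability $1/(2H)$, and satisfies $\mathbb E\,G(\mathcal C,f)\le\delta/(2H)$ for all $f\in\mathcal F$.

Draw independent copies $\mathcal C_1,\dots,\mathcal C_{6H}$ of $\mathcal C$. The mass of the uncovered part of $S$ has mean at most $e^{-3}$, so it exceeds $1/4$ with probability less than $1/4$.

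Associate with each nonempty bracket its function $\tilde f$ from Proposition 4.3(ii). For a constant $A\ge1$, call $i$ *bad* for $\tilde f$ if $G(\mathcal C_i,\tilde f)>A\delta/H$. By Markov's inequality, this has probability at most $1/(2A)$. The probability that some $\tilde f$ has more than $H/16$ bad indices is therefore at most
$$e^H\,2^{6H}(2A)^{-H/16}\le1/2,$$
if $A$ is a large enough absolute constant. Fix a draw for which neither failure occurs.

Gaps do not change when a constant is added to $f$. By Proposition 4.3(ii), every $f\in\mathcal F$ thus satisfies $G(\mathcal C_i,f)\le C\delta/H$ for all but at most $H/16$ indices. Apply the minimax identity with
$$U=\Big\{u\in[0,1]^{6H}:\ \sum_i(1-u_i)\le H/16\Big\}.$$
It yields one $u\in U$ with $\sum_iu_iG(\mathcal C_i,f)\le C\delta$ for all $f$. Discard the indices with $u_i<1/2$. There are at most $H/8$ of them, so they carry mass at most $1/4$. The remaining sets have total gap at most $2C\delta$, and removing their overlaps does not increase it. This proves the claim.

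Now let $Z$ be arbitrary. By (4), we may replace it by its nearest point in a finite $\delta$-net of $\Gamma$, at a cost of $2\delta$. For $j=0,1,\dots$, apply the claim to the conditional law on the values not yet covered, with accuracy $\delta_j=2^{j/2}\delta$. Stop when nothing is left or $\delta_j>1/2$.

Round $j$ starts from mass at most $2^{-j}$. It contributes at most $C2^{-j/2}\delta$ to the gap and uses at most $C2^{-j\gamma/2}\delta^{-\gamma}$ cells. The remainder has mass at most $4\delta^2$ and forms a last cell, with gap at most $4\sqrt d\,\delta^2$. Altogether, $C\delta^{-\gamma}$ cells give a gap of at most $C\delta$. This proves (iii) for $N\ge C$. For smaller $N$, use a single cell. ∎

### Proof of the upper bounds in Theorems 5.1 and 5.2

For unrestricted partitions, combine Lemma 4.2, Theorem 4.4(iii) and (3). For threshold partitions, cut $[1,K]$ into $N$ equal intervals and take their inverse images under $\eta$. By (5), $Z$ varies by at most $d/N$ on each cell, so $\Delta(\mathcal P)\le2Kd/N$. ∎

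### Proof of Theorem 5.3

Let $s$ attain $e(\mathcal B)$. In each cell of positive mass, choose a point at which $|\eta-s|$ does not exceed its conditional mean. Let $Z'$ be constant on the cell and equal to the value of $Z$ at that point. By (5), $\mathbb E|Z(X)-Z'(X)|\le2e(\mathcal B)$. By (4) and Lemma 4.2, this already gives
$$\Delta(\mathcal B)\le Ce(\mathcal B).\tag{A7}$$
Applying Theorem 4.4(iii) to $Z'(X)$ likewise gives a grouping $\mathcal P_0$ of $\mathcal B$ into at most $N$ cells with
$$\Delta(\mathcal P_0\mid\mathcal B)\le\Delta(\mathcal P_0)\le C\{N^{-\kappa}+e(\mathcal B)\}.$$
Let $\Xi=\sum_k\sum_{\mathcal C\in\mathcal B}|\widehat F_k(\mathcal C)-F_k(\mathcal C)|$. The Cauchy–Schwarz inequality gives $\mathbb E\,\Xi\le C\sqrt{B/n}$. By (2), $\widehat\Delta(\cdot\mid\mathcal B)$ is uniformly within $2\Xi$ of $\Delta(\cdot\mid\mathcal B)$. Hence
$$\Delta(\widehat{\mathcal P})\le\Delta(\mathcal B)+\Delta(\mathcal P_0\mid\mathcal B)+4\Xi,$$
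which proves (6).

For (7), we may assume $V\log n\le n$, since $\Delta\le1$. Let $\hat s$ be a least squares fit of $Y$ over the functions $1+(d/J)\sum_{j=1}^J\mathbb I_{A_j}$ with $A_j\in\mathcal L$. These take at most $J+1$ values, and one of them is uniformly within $d/J$ of $\eta$. By Sauer's lemma, they have at most $(n+1)^{VJ}$ restrictions to any $n$ points.

For a class of $[1,K]$-valued functions with at most $S$ such restrictions, least squares satisfies
$$\mathbb E\|\hat s-\eta\|_2^2\le2\inf_s\|s-\eta\|_2^2+C(1+\log S)/n,$$
as follows by integrating the tail bound in Györfi et al. (2002, Theorem 11.4). Thus $\mathbb E\,e(\mathcal B)\le C\{J^{-1}+\sqrt{VJ\log n/n}\}$. Take $J=\lceil(n/(V\log n))^{1/3}\rceil$ in (6). ∎

### Proof of the upper bound in Theorem 5.4

Cut $[0,1]$ at $X_1,\dots,X_{B-1}$. Since $\eta$ is nondecreasing, for each $u\in[1,K]$ at most one cell meets both $\{\eta\le u\}$ and $\{\eta>u\}$. Its expected mass is at most $2\int_0^1(1-v)^{B-1}dv=2/B$.

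Integrating over $u$ bounds by $2d/B$ the expected sum, over the cells, of the mass times the oscillation of $\eta$. Hence $\mathbb E\,e(\mathcal B)\le2d/B$. With $B=\lceil N/2\rceil$ and no merging, (A7) gives the bound $C/N$. With $B=\lceil n^{1/3}\rceil$, (6) gives $C(N^{-\kappa}+n^{-1/3})$. Use whichever choice has the smaller bound. ∎

## Appendix B. Proofs of the lower bounds

All constructions use the following densities on $[0,1]$. Let $\xi_1,\dots,\xi_d$ be smooth functions with zero integral, $|\xi_j|\le1$ and $|\xi_j'|\le2$. Set
$$\phi_0=1,\qquad\phi_j(t)=1+\varepsilon\{j(t-1/2)+\xi_j(t)/8\}\quad(1\le j\le d).\tag{B1}$$
The derivative of $\log(\phi_j/\phi_{j-1})$ lies between $\varepsilon/2-C\varepsilon^2$ and $3\varepsilon/2+C\varepsilon^2$. We fix $\varepsilon>0$, depending only on $K$, so that it lies in $[\varepsilon/4,2\varepsilon]$ and all $\phi_j$ and $\phi_j/\phi_{j-1}$ take values in $[1/2,2]$.

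### Proof of Theorem 5.1(ii) and of the lower bound in Theorem 5.2

Theorem 5.1(ii) is the case $m=1$ of what follows.

**Construction.** Let $\delta=a^{-2^d}$, where $a$ is the smallest positive even integer for which $N\delta^\gamma\le2^{-d-1}$. Then $\delta\ge cN^{-1/\gamma}$. Put $h_j=\delta^{1-2^{1-j}}$ for $1\le j\le d+1$. Thus $h_1=1$, $h_{j+1}^2=\delta h_j$, and each $h_j/h_{j+1}$ is an even integer.

Fix a smooth 1-periodic function $\zeta$ with zero mean, $|\zeta'|\le2$ and $\zeta'=1$ on $[0,1/2]$. In (B1), take
$$\xi_1(t)=t-1/2,\qquad\xi_j(t)=h_j\,\zeta(t/h_j)\quad(j\ge2).$$
We have $|\xi_j|\le h_j$. Also, $\xi_j$ is a linear combination of $\phi_0,\phi_1,\phi_j$ with coefficients bounded by $C$.

Write $d=q_1+\dots+q_m$ with the $q_i$ as equal as possible, so that $\gamma=\sum_i(1-2^{-q_i})$. Set $k_1=1$ and $k_{i+1}=k_i+q_i$. On $\mathcal X=[0,1]^m$, let $F_1$ be uniform and define
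$$F_{k_i+j}(dt)=\phi_j(t_i)\,F_{k_i}(dt),\qquad1\le j\le q_i.$$
These are probability measures, because the density of $F_{k_i}$ depends only on $t_1,\dots,t_{i-1}$. The ratios of the $i$th group are increasing functions of $t_i$ and are at most 2. So Condition 2.2 holds, and so does Condition 2.1 when $m=1$.

**Reduction to variances.** Fix a partition $\mathcal P$, an index $i$ and $j\le q_i$. Let $b_{\mathcal Cij}$ be the mean of $\xi_j(t_i)$ on the cell $\mathcal C$ under $F_{k_i}$, null cells being ignored. For $|b|\le h_j$, the signed measure $(\xi_j(t_i)-b)F_{k_i}(dt)$ is a combination of the $F_k$ with $\|w\|_1\le C$. Apply (3) to it and average over $b\in[-h_j,h_j]$. Since $\int_{-h}^h(x-b)_+\,db=(x+h)^2/2$ for $|x|\le h$, and the densities are bounded below, we obtain
$$D(\mathcal P)\ge\frac c{h_j}\sum_{\mathcal C\in\mathcal P}\int_{\mathcal C}(\xi_j(t_i)-b_{\mathcal Cij})^2\,dt.\tag{B2}$$

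**Counting.** Let $U_q$ be the set of $t\in[0,1)$ such that $t/h_j$ has fractional part less than $1/2$ for every $j\le q$. Its measure is $2^{-q}$, since the ratios $h_j/h_{j+1}$ are even.

Suppose that $t,t'\in U_q$ and $|\xi_j(t)-\xi_j(t')|\le h_{j+1}/2$ for all $j\le q$. We claim that $|t-t'|\le h_{q+1}/2$. To begin with, $|t-t'|\le h_1/2$. If $|t-t'|\le h_j/2$, the two points lie in the same interval $[lh_j,(l+1/2)h_j)$, on which $\xi_j$ has slope 1. Hence $|t-t'|\le h_{j+1}/2$, and the claim follows by induction.

The set $U=\prod_iU_{q_i}$ has measure $2^{-d}$. By the claim, for each cell $\mathcal C$, the points of $U$ satisfying
$$|\xi_j(t_i)-b_{\mathcal Cij}|\le h_{j+1}/4\quad\text{for all }i\text{ and all }j\le q_i$$
form a set of measure at most $\prod_ih_{q_i+1}=\delta^\gamma$. Suppose that $\mathcal P$ has at most $N$ cells. Then the points that violate one of these inequalities for their own cell have measure at least $2^{-d}-N\delta^\gamma\ge2^{-d-1}$. At each such point,
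$$\sum_{i,j}\frac{(\xi_j(t_i)-b_{\mathcal Cij})^2}{h_j}\ge\frac\delta{16}.$$
Summing (B2) over the $d$ pairs $(i,j)$ gives $D(\mathcal P)\ge c\delta\ge cN^{-1/\gamma}$. ∎

### Proof of the lower bound in Theorem 5.1(iii)

Use the same construction with $m=1$, but take $h_2=\dots=h_d=1/(2N)$. Inequality (B2) remains valid. The function $\eta$ is increasing, so a threshold partition with at most $N$ cells has at most $N-1$ cut points. At least $N$ of the $2N$ intervals $[lh_2,(l+1/2)h_2]$ therefore lie within a single cell. Each contributes at least $(h_2/2)^3/12$ to the sum in (B2) for $j=2$. Hence $D(\mathcal P)\ge cNh_2^2\ge c/N$. ∎

### Proof of the lower bound in Theorem 5.4

The distributions of Theorem 5.1(ii) belong to $\mathcal M$, which gives the term $N^{-\kappa}$. For the other term, we use a hypercube argument in the manner of Assouad.

Let $B=\lceil A\max\{N,n^{1/3}\}\rceil$, with $A$ a large constant. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with zero integral and $|\psi'|\le2$. Put $\psi_i(t)=B^{-1}\psi(Bt-i+1)$ for $1\le i\le B$, and $\beta=\|\psi_i\|_1=\|\psi\|_1/B^2$.

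Draw independent uniform signs $\sigma_i$. In (B1), take $\xi_2=\sum_i\sigma_i\psi_i$ and $\xi_j=0$ for $j\ne2$, and let $F_{j+1}$ have density $\phi_j$. These distributions belong to $\mathcal M$, and $F_1-2F_2+F_3$ has density $\varepsilon\xi_2/8$. By (3),
$$D(\widehat{\mathcal P})\ge c\Big(B\beta-\sum_{\mathcal C\in\widehat{\mathcal P}}\Big|\sum_i\sigma_i\int_{\mathcal C}\psi_i\Big|\Big).\tag{B3}$$

Each factor of the likelihood involves at most one sign. The signs are therefore independent given the data and the randomization of the rule. Let $\tau_i$ be their conditional means. The quantity $\mathbb E|\tau_i|$ is the total variation distance between the laws of the sample given $\sigma_i=1$ and given $\sigma_i=-1$. Flipping one sign changes the law of one observation by at most $CB^{-3}$ in Kullback–Leibler divergence. By convexity and Pinsker's inequality, $\mathbb E|\tau_i|\le C\sqrt{n/B^3}$.

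Bound each absolute value in (B3), conditionally, by the absolute mean plus the standard deviation. The conditional expectation of the sum over cells is then at most
$$\beta\sum_i|\tau_i|+\sum_{\mathcal C}\Big\{\sum_i\Big(\int_{\mathcal C}\psi_i\Big)^2\Big\}^{1/2}\le\beta\sum_i|\tau_i|+\beta\sqrt{NB}.$$
Here we used the Cauchy–Schwarz inequality and $\sum_{\mathcal C}|\int_{\mathcal C}\psi_i|\le\beta$. For $A$ large enough, the expectation of the right side is at most $B\beta/2$. Thus
$$\mathbb E\,D(\widehat{\mathcal P})\ge cB\beta\ge c\min\{N^{-1},n^{-1/3}\}$$
on average over the signs, and hence for at least one choice of them. ∎
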